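\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Scheduling Cumulative Interference via the Domination Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many shared systems, each active user tolerates only so much total interference from the others. For an arbitrary interference matrix, scheduling is as hard as graph coloring, and positive results rest mostly on geometry. \emph{What property of the matrix itself makes scheduling tractable?}

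We show that the \emph{domination principle} of potential theory suffices. If the normalized interference matrix obeys it up to a known factor $\delta$, then minimum-length scheduling and maximum weight feasible set have $O(\delta^9)$-approximation algorithms, whatever the number of users. A polynomial dependence on $\delta$ is necessary unless $\mathrm{P}=\mathrm{NP}$. For divisible demands we obtain an exact characterization. Among nonnegative matrices with nonzero principal minors, greedy scheduling is optimal on all instances precisely for the inverse $M$-matrices, which are the scaled Green functions of Markov chains.

For fixed emission levels, this gives constant approximations for interference that diffuses through an arbitrary network, provided that no user consumes more than half of its own tolerance. It also covers uniform-power wireless links in every metric space.
\end{abstract}

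\section{Introduction}

Conflicts over a shared resource often accumulate. A receiver may withstand each of several transmitters and still fail when all of them are on. The same is true of a machine on a loaded power line, or of a processor core among hot neighbors. The groups that can be active together are then the independent sets of a hypergraph, and a schedule is a coloring of that hypergraph.

Halld\'orsson and Tonoyan~\cite{HT} proposed to handle such a hypergraph through a \emph{sketch}: a simpler system that is safe to use and loses little. They sketched the physical (SINR) model of wireless interference by conflict graphs. For power-controlled links in doubling metrics, they obtained ratios of $O(\log^*\Delta)$ and $O(\log\log\Delta)$, where $\Delta$ measures the diversity of the links.

Their paper ends with two concerns that reach beyond that model. One is whether other natural hypergraphs can be sketched. The other is the reliance on geometry. Real signals do not decay as a power of the distance, but an arbitrary gain matrix can encode any graph. They observe that the matrix parameters proposed as a middle ground have not produced sublogarithmic ratios for scheduling or for weighted throughput. This paper gives a parameter that does, and a kind of sketch to go with it.

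\mypar{Cumulative interference}
We call the users \emph{links}, and write $A_{ij}$ for the interference of link $j$ on link $i$. When the links are active at levels $x\ge0$, the \emph{load} on $i$ is $(Ax)_i$. Only active links need their load to be small. Hence, even the fractional problem is not convex.

The property that we use can be stated in one sentence: \emph{if one group of sources drowns out a second group at that group's own locations, then it nearly drowns it out everywhere.} This is the domination principle. It holds exactly when interference spreads by a random walk, on any network, reversible or not. It holds up to a constant when interference decays polynomially, in any metric.

\subsection{Our Results}

Our first result is an approximation framework (Thm.~\ref{T:approx}). Suppose that a set is feasible when each member receives total interference below $1$ from the other members. Suppose also that $A$, with its diagonal set to $1$, obeys the domination principle up to a factor $\delta$. Then scheduling and maximum weight feasible set can be approximated within $O(\delta^9)$, and the chromatic number of the hypergraph is within that factor of its fractional chromatic number. It is enough that the hypergraph be sandwiched by such a matrix, at a cost linear in the tightness of the sandwich.

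Our second result is exact (Thm.~\ref{T:exact}). For divisible demands, call a schedule \emph{greedy} if it always keeps the load of every unfinished link at or above its tolerance. Among matrices with nonzero principal minors, greedy schedules are optimal for all tolerances and demands if and only if the matrix is an inverse $M$-matrix. For these matrices the nonconvex problem is solved by at most $n$ linear programs, where $n$ is the number of links. Their role thus resembles that of matroids in weighted selection. Mirsky's decomposition of a partial order into antichains~\cite{Mirsky} is a special case.

We give three applications. The first concerns quantities such as heat or voltage drop that spread linearly through an arbitrary network. The second concerns radio links in a diffusive environment with an arbitrary floor plan; the ratio depends on the SINR thresholds and on how well each sender is coupled to its own receiver. The third is a constant ratio for uniform power in general metrics, for any fixed path loss exponent and with weak links allowed. It was shown in~\cite{HT} that pairwise conflict rules cannot achieve this.

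\mypar{Assumptions}
The matrix and a bound on $\delta$ are part of the input. Powers are fixed in the applications, so we do not treat power control. Running times count operations on real numbers. Neither the constants nor the exponent $9$ have been optimized.

\mypar{Paper Organization}
Sec.~\ref{s:sandwich} defines the sketches, and Sec.~\ref{s:problems} states the problems and the two main theorems. The exact theorem is proved in Sec.~\ref{s:markov}, and the approximation theorem in Sec.~\ref{s:algo}. The applications are in Sec.~\ref{s:physical} and the limitations in Sec.~\ref{s:limits}. Related work is discussed in Sec.~\ref{s:context}.

\section{Sandwiching Hypergraphs with Matrices}
\label{s:sandwich}

\mypar{Independence systems}
Let $\cF$ be a hypergraph on a set $L$ of $n$ links. A set is \emph{feasible} if it contains no hyperedge. Matrices are square, and matrices and vectors are nonnegative unless we say otherwise. Inequalities between them are entrywise. We write $e_i$ for a unit vector, $\one_S$ for the indicator of a set $S$, and $AS$ for $A\one_S$.

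\mypar{Domination}
Let $\delta\ge1$. A matrix $A$ is \emph{$\delta$-dominated} if, for all $x,y\ge0$,
\[
Ax\le Ay \text{ on } \supp x \quad\Longrightarrow\quad Ax\le \delta\, Ay \text{ everywhere.}
\]
By scaling $y$, we get the form that we use most often: for numbers $a,b>0$,
\begin{equation}\label{E:dom}
Ax\le a \text{ and } Ay\ge b \text{ on } \supp x \quad\Longrightarrow\quad Ax\le \frac{\delta a}{b}\,Ay .
\end{equation}

A nonsingular matrix $G\ge0$ is an \emph{inverse $M$-matrix} if $G^{-1}$ has no positive entry off the diagonal. We call these \emph{Green matrices} for short. Up to scaling of rows and columns, they are the matrices $\sum_{t\ge0}P^t$ of expected visits in transient Markov chains~\cite{DMS}. Their diagonal is positive, since $(G^{-1}G)_{ii}=1$ gives $(G^{-1})_{ii}G_{ii}\ge1$.

\mypar{Sandwiching}
Let $A$ have unit diagonal. A set $S$ is \emph{light} if $AS<2$ on $S$, that is, if each member receives less than $1$ from the others. A vector $x$ is \emph{admissible} if $Ax\le1$ on $\supp x$. Both properties are closed downward.

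A $\delta$-dominated matrix $A$ with unit diagonal is a \emph{$(\delta,\rho)$-sketch} of $\cF$ if
\[
S \text{ is light}\quad\Longrightarrow\quad S\text{ is feasible}\quad\Longrightarrow\quad \one_S/\rho \text{ is admissible}.
\]
We call $\rho$ the \emph{tightness}. When the feasible sets are exactly the light sets, we can take $\rho=2$.

We need two elementary facts.

\begin{lemma}\label{L:closure}
Let $A$ be $\delta$-dominated. The following operations preserve this property:
(i)~multiplying rows and columns by positive numbers;
(ii)~deleting or duplicating links, that is, passing to $(A_{v(i)v(j)})_{ij}$ for a map $v$;
(iii)~increasing diagonal entries.
Moreover, (iv)~if $A\le A'\le\kappa A$ with $\kappa\ge1$, then $A'$ is $\kappa^2\delta$-dominated.
\end{lemma}
\begin{proof}
Part (i) is immediate. For (ii), sum the entries of $x$ and $y$ over the copies of each link. For (iv), if $A'x\le A'y$ on $\supp x$, then $Ax\le\kappa Ay$ there, and so $A'x\le\kappa Ax\le\kappa^2\delta A'y$.

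For (iii), let $A'=A+D$ with $D\ge 0$ diagonal, and let $A'x\le A'y$ on $\supp x$. Put $z=\min(x,y)$. The vectors $x-z$ and $y-z$ have disjoint supports, so on the support of $x-z$ we have
\[
A(x-z)\le A'(x-z)\le A'(y-z)=A(y-z).
\]
Hence $A(x-z)\le\delta A(y-z)$, which gives $Ax\le\delta Ay$. Outside $\supp x$, we conclude that $A'x=Ax\le\delta A'y$. On $\supp x$ there is nothing to prove.
\end{proof}

\begin{lemma}\label{L:equilibrium}
Let $A$ have a positive diagonal, let $W\subseteq L$, and let $b\ge0$. There is a vector $y\ge0$, supported in $W$, with $Ay\ge b$ on $W$ and $Ay=b$ on $\supp y$.
\end{lemma}
\begin{proof}
The map $y_i\mapsto\max\{0,\,b_i-\sum_{j\ne i}A_{ij}y_j\}/A_{ii}$, $i\in W$, is continuous and sends the box $\prod_{i\in W}[0,b_i/A_{ii}]$ to itself. By Brouwer's theorem it has a fixed point, and this is the required vector.
\end{proof}

\section{Scheduling Problems}
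\label{s:problems}

\subsection{Indivisible Links}

In \emph{link scheduling}, we partition $L$ into as few feasible sets as possible. The optimum is at least the fractional chromatic number $\chi_f(\cF)$. This is the least total time that can be distributed among feasible sets so that every link is active for one unit. In \emph{maximum weight feasible set}, we are given weights $c\ge0$ and seek a feasible set of the largest total weight.

\begin{theorem}\label{T:approx}
Let $C=2^{27}\delta^9$. Given $\delta$ and a $(\delta,\rho)$-sketch of $\cF$, deterministic polynomial-time algorithms find
\begin{enumerate}
\item[(a)] a partition of $L$ into at most $C\rho\cdot\chi_f(\cF)$ feasible sets, and
\item[(b)] for any weights $c\ge0$, a feasible set whose weight is within a factor $8C\rho$ of the maximum.
\end{enumerate}
\end{theorem}

Fractional scheduling, and joint routing and scheduling, reduce to the problem in (b); see~\cite[Sec.~3]{HT}.

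\subsection{Divisible Demands}

Here a link can be served at any rate, and it interferes in proportion to that rate. We are given a matrix $G$, tolerances $h>0$ and demands $d\ge0$. A rate vector $x$ is \emph{$h$-admissible} if $Gx\le h$ on $\supp x$.

A \emph{run} is a finite sequence of phases $(x^\nu,\tau_\nu)$, with rates $x^\nu\ne0$ and durations $\tau_\nu>0$, such that $\sum_\nu\tau_\nu x^\nu=d$. Its \emph{length} is $\sum_\nu\tau_\nu$. A run is a \emph{schedule} if every $x^\nu$ is $h$-admissible. A run is \emph{greedy} if $(Gx^\nu)_i\ge h_i$ whenever the demand of $i$ is unmet at the start of phase $\nu$. In a greedy schedule, then, no unfinished link can raise its rate without exceeding its own tolerance.

\begin{theorem}\label{T:exact}
\leavevmode
\begin{enumerate}
\item[(a)] If $G$ is a Green matrix, then for all $h$ and $d$, every greedy schedule has minimum length. One can be computed by solving at most $n$ linear programs of polynomial size.
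\item[(b)] Conversely, let $G\ge0$ have nonzero principal minors. If every greedy schedule has minimum length, for all $h$ and $d$, then $G$ is a Green matrix.
\end{enumerate}
\end{theorem}

\section{Green Matrices}
\label{s:markov}

\subsection{Optimality of Greedy Schedules}

Fix a Green matrix $G$, and let $\omega=G\one>0$. The proof of Thm.~\ref{T:exact}(a) takes two lemmas. The first is the classical maximum principle.

\begin{lemma}\label{L:max}
Let $z$ be a real vector, and let $\lambda=\max_j (Gz)_j/\omega_j$ be attained at $i$. Then $z_i\ge\lambda$. Consequently, $G$ is $1$-dominated.
\end{lemma}
\begin{proof}
The vector $f=\lambda\omega-Gz$ is nonnegative and vanishes at $i$. By the sign pattern of $G^{-1}$, we have $\lambda-z_i=(G^{-1}f)_i\le0$. Now take $z=x-y$ with $x,y\ge0$. If $Gx>Gy$ somewhere, then $\lambda>0$. Thus $i\in\supp x$ and $(Gx)_i>(Gy)_i$.
\end{proof}

The second lemma is the core of the argument. It shows that by time $t$, a greedy run has put at least as much load on each link as any schedule does in the $t$ time units that are worst for that link.

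\begin{lemma}\label{L:compare}
A greedy run, whether or not it is a schedule, is no longer than any schedule.
\end{lemma}
\begin{proof}
Let $Y(t)\le d$ be the vector served by the greedy run up to time $t$, with $Y(t)=d$ after the run ends. Fix a schedule $(x^\nu,\tau_\nu)$ of length $T$. For $0\le t\le T$, define
\[
M_i(t)=\max\Big\{\sum_\nu a_\nu(Gx^\nu)_i \;:\; 0\le a_\nu\le\tau_\nu,\ \sum_\nu a_\nu=t\Big\}.
\]
The maximum is attained by taking the phases in non-increasing order of $(Gx^\nu)_i$. So $M_i$ is continuous and piecewise linear. Its left derivative at $t>0$ is the smallest value $(Gx^\nu)_i$ among the phases taken.

We claim that $M_i(t)\le(GY(t))_i$ for all $i$ and $t$. Suppose not. Then, for a small $\varepsilon>0$, the function
\[
\Phi(i,t)=\frac{M_i(t)-(GY(t))_i}{\omega_i}-\varepsilon t
\]
has a positive maximum. Let it be attained at $(i,t)$, and note that $t>0$. Let $X=\sum_\nu a_\nu x^\nu\le d$ be the combination described above for $M_i(t)$. We have $(GX)_j\le M_j(t)$ for every $j$, with equality at $i$. Hence $(G(X-Y(t)))_j/\omega_j$ has a positive maximum at $j=i$. Lemma~\ref{L:max} gives
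\[
0\le Y_i(t)<X_i\le d_i .
\]

Since $X_i>0$, one of the phases taken serves $i$. That phase is $h$-admissible, so the left derivative of $M_i$ at $t$ is at most $h_i$. Since $Y_i(t)<d_i$, link $i$ is unfinished in the greedy run, so the left derivative of $(GY)_i$ at $t$ is at least $h_i$. Therefore $\Phi(i,\cdot)$ has left derivative at most $-\varepsilon$ at $t$. This is impossible at a maximum, and the claim follows.

At $t=T$, the claim says that $G(d-Y(T))\le0$. As $G$ and $d-Y(T)$ are nonnegative and $G$ is nonsingular, $Y(T)=d$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:exact}(a)]
Optimality follows from Lemma~\ref{L:compare}. To construct a phase, let $U\neq\emptyset$ be the set of unfinished links. Lemma~\ref{L:equilibrium} gives a nonzero $h$-admissible vector $x$, supported in $U$, with $Gx\ge h$ on $U$. If $y\ge0$ also satisfies $Gy\ge h$ on $U$, then $Gx\le Gy$ by domination. Thus $x$ is the unique optimum of the linear program
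\[
\min\{\one\cdot Gy \;:\; y\ge0,\ Gy\ge h\text{ on }U\}.
\]
Run $x$ until some link finishes, and repeat.
\end{proof}

\subsection{Necessity}

Let $G$ satisfy the hypotheses of Thm.~\ref{T:exact}(b). In particular, its diagonal is positive. We extract the domination principle from instances with two phases.

\begin{lemma}\label{L:test}
Let $x\ge0$ have support $W$, let $h=Gx$ on $W$, and let $z\in W$ satisfy
\begin{equation}\label{E:test}
G_{vz}h_z<G_{zz}h_v\qquad\text{for all } v\in W\setminus\{z\}.
\end{equation}
Then every $h$-admissible vector $y$ supported in $W$ has $(Gy)_z\le h_z$.
\end{lemma}
\begin{proof}
Take the demands $d=x+e_z$. Running $x$ for one time unit, and then $z$ alone at rate $h_z/G_{zz}$, is a greedy schedule. Its length is $\tau=1+G_{zz}/h_z$. We have $(Gd)_z=\tau h_z$, and (\ref{E:test}) gives $(Gd)_v<\tau h_v$ for the other $v\in W$.

Suppose that $(Gy)_z=\lambda h_z$ with $\lambda>1$. For a small $s>0$, we have $d-sy\ge0$, and $G(d-sy)\le(\tau-\lambda s)h$ on $W$. So we may run $y$ for time $s$, and then serve $d-sy$ at a constant rate in time $\tau-\lambda s$. This schedule is shorter than $\tau$, a contradiction.
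\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:exact}(b)]
We treat pairs, then triples, and then the whole matrix.

For $i\ne j$, take $d=e_i+e_j$, with $h=Gd$ on $\{i,j\}$. The single phase $(d,1)$ is a greedy schedule. Serving the links one after the other takes time $G_{ii}/(G_{ii}+G_{ij})+G_{jj}/(G_{ji}+G_{jj})$. This must be at least $1$, which means that $G_{ij}G_{ji}\le G_{ii}G_{jj}$. The principal minors are nonzero, so
\begin{equation}\label{E:pair}
G_{ij}G_{ji}<G_{ii}G_{jj}.
\end{equation}

Next, we show that for distinct $i,j,k$,
\begin{equation}\label{E:triple}
G_{ij}G_{jk}\le G_{ik}G_{jj}.
\end{equation}
Suppose not. Then $G_{jk}>0$. With $h=Ge_k$, we have three strict inequalities:
\[
G_{ki}h_i<G_{ii}h_k,\qquad G_{ji}h_i<G_{ii}h_j,\qquad G_{ij}h_j/G_{jj}>h_i .
\]
The first is (\ref{E:pair}), and the third is our supposition. The second holds because $G_{ji}G_{ik}\le G_{ji}G_{ij}G_{jk}/G_{jj}<G_{ii}G_{jk}$. All three persist for $h=Gx$, where $x=e_k+\varepsilon(e_i+e_j)$ and $\varepsilon>0$ is small. This contradicts Lemma~\ref{L:test} for $z=i$ and $y=(h_j/G_{jj})e_j$.

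Now let $x>0$ on all of $L$, and let $h=Gx$. For $v\ne z$, (\ref{E:pair}) and (\ref{E:triple}) give
\[
G_{vz}h_z=\sum_k G_{vz}G_{zk}x_k<\sum_kG_{zz}G_{vk}x_k=G_{zz}h_v ,
\]
the term $k=v$ being strict. So Lemma~\ref{L:test} applies to every $z$: if $Gy\le Gx$ on $\supp y$, then $Gy\le Gx$. The same follows for $x\ge0$ by passing to $x+\varepsilon\one$. Thus $G$ is $1$-dominated.

The last step is a theorem of Choquet and Deny~\cite{CD}, whose short proof we include. Fix $k$, and apply Lemma~\ref{L:equilibrium} with $W=L\setminus\{k\}$ and $b=Ge_k$. The resulting $y$ satisfies $Gy\le Ge_k$ by domination. Hence $G(e_k-y)=\gamma e_k$ for some $\gamma\ge0$, and $\gamma\ne0$ by nonsingularity. Column $k$ of $G^{-1}$ is therefore $(e_k-y)/\gamma$, which has the required signs.
\end{proof}

\section{Algorithmic Properties of Dominated Matrices}
\label{s:algo}

In this section $A$ is $\delta$-dominated with unit diagonal, and $\theta=1/(32\delta^2)$. A partition of $L$ into nonempty light sets $S_1,\dots,S_k$, called \emph{slots}, is \emph{blocking} if
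\[
AS_t\ge\theta \quad\text{on } S_t\cup\dots\cup S_k,\qquad\text{for every } t .
\]
This is the discrete counterpart of a greedy schedule. We first show how to find a blocking partition. We then show that every blocking partition comes with a proof that it is nearly optimal.

\subsection{Finding a Slot}

\begin{theorem}\label{T:slot}
For every $U\subseteq L$, we can find in polynomial time a light set $S\subseteq U$ with $AS\ge\theta$ on $U$.
\end{theorem}

A single greedy pass does not suffice, because later links can overload earlier ones. We add a backward pass, as in the construction of semi-kernels by Chv\'atal and Lov\'asz~\cite{CL}. Unlike there, we redo the backward pass before each decision.

For a list $Q$ of links, form the set $\pi(Q)$ as follows. Scan $Q$ from last to first, and keep a link if its load from the links already kept is below $1/2$. The algorithm starts with an empty list $Q$ and considers the links $i\in U$ in any order. It appends $i$ to $Q$ if
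\[
(A\,\pi(Q))_i<\frac1{8\delta}.
\]
At the end it outputs $\pi(Q)$.

\begin{proof}[Proof of Thm.~\ref{T:slot}]
For any list $Q$, we have $A\,\pi(Q)\ge1/2$ on $Q$, since a kept link puts load $1$ on itself. By (\ref{E:dom}),
\begin{equation}\label{E:prune}
AT\le4\delta\,A\,\pi(Q)\qquad\text{for every light set } T\subseteq Q .
\end{equation}

Let $Q$ be any list that occurs during the algorithm. We show that $\pi(Q)$ is light. Let $j_1,\dots,j_m$ be its members in list order. Each receives less than $1/2$ from the later ones, by construction. We prove by induction on $a$ that $j_a$ receives less than $1/2$ from $T=\{j_1,\dots,j_{a-1}\}$. By the induction hypothesis, $T$ is light. It is contained in the list $Q'$ to which $j_a$ was appended. Hence (\ref{E:prune}) gives $(AT)_{j_a}\le4\delta(A\,\pi(Q'))_{j_a}<1/2$.

Now let $Q$ be the final list. Its members have load at least $1/2$ from $\pi(Q)$. Any other $i\in U$ was rejected at a list $Q'$ with $(A\,\pi(Q'))_i\ge1/(8\delta)$. Since $\pi(Q')$ is a light subset of $Q$, (\ref{E:prune}) gives $(A\,\pi(Q))_i\ge1/(32\delta^2)$.
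\end{proof}

\subsection{Near-Optimality of Blocking Partitions}

\begin{theorem}\label{T:certificate}
Given a blocking partition with $k$ slots, we can compute in polynomial time a vector $w\ge0$ such that $w\cdot\one\ge k/C$, while $w\cdot x\le1$ for every admissible $x$.
\end{theorem}

The proof of Lemma~\ref{L:compare} uses the signs of the inverse matrix, and these are lost when $\delta>1$. Applying domination slot by slot would lose a factor $\delta$ each time. Instead, we obtain $w$ from a random walk that goes from the last slot toward the first. The walk has two kinds of moves, and the gain from one kind pays for the loss from the other.

\mypar{The walk}
Write $\varphi_t=AS_t$, and set
\[
H=32\delta,\qquad B=\sqrt{8\delta/\theta}=16\delta^{3/2},\qquad \eta=\frac1{8B}.
\]
Consider a link $j\in S_t$. Let $s=s(j)$ be the largest index $s<t$ with $\varphi_s(j)\ge H$, or $0$ if there is none. The partition is blocking and $\varphi_t(j)<2$, so
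\begin{equation}\label{E:plateau}
\theta\le\varphi_v(j)<H\qquad\text{for } s<v\le t .
\end{equation}
Let $R_j=S_{s+1}\cup\dots\cup S_t$. Let $a^j$ be row $j$ of $A$, with the entries outside $R_j$ set to zero.

To \emph{jump} from $j$ to a slot $S_v$ means to pick $i\in S_v$ with probability $A_{ji}/\varphi_v(j)$. The walk starts at any link of $S_k$. From $j$, it makes one of two moves.
\begin{itemize}
\item With probability $1-\eta$, a \emph{long move}: it jumps to $S_s$, or stops if $s=0$.
\item With probability $\eta$, a \emph{short move}: it jumps to $S_{s+1}$.
\end{itemize}
The walk collects the vector $a^j$ at each visit to $j$.

\mypar{The potential}
Fix an admissible vector $x$. Note that the walk does not depend on it. Let $u_i=\sqrt{(Ax)_i}$, and let $f(u)=u/(1+u)$. This function is increasing, concave and less than $1$. The next lemma shows that the expected drop in $f$ pays for the part of $x$ that is collected.

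\begin{lemma}\label{L:drift}
Let $u'$ be the value of $u$ at the link visited after $j$, with $u'=0$ if the walk stops. Then
\[
f(u_j)-\E f(u')\ \ge\ \frac{a^j\cdot x}{2^{22}\delta^7}.
\]
\end{lemma}
\begin{proof}
Write $u=u_j$, $q=a^j\cdot x$ and $m=u/(1+u)^2$.

We begin with a bound for a single jump. For a slot $S_v$ and a number $y>0$, let $Z_v(y)=\{i\in S_v:(Ax)_i\ge y\}$. This set is light, so (\ref{E:dom}) gives
\begin{equation}\label{E:level}
AZ_v(y)\le\frac{2\delta}{y}\,Ax .
\end{equation}
Evaluate this at $j$ with $y=z^2$. It shows that a jump to $S_v$ has $\Pr[u'\ge z]\le b^2/z^2$, where $b=u\sqrt{2\delta/\varphi_v(j)}$. Therefore
\[
\E u'\le\int_0^\infty\min\{1,b^2/z^2\}\,dz=2b=u\sqrt{8\delta/\varphi_v(j)} .
\]
For a long move this is at most $u/2$, and the same bound holds trivially if the walk stops. For a short move it is at most $Bu$, by (\ref{E:plateau}). Jensen's inequality and the concavity of $f$ now give
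\begin{align}
\E_{\mathrm{long}}f(u')&\le f(u/2)=f(u)-\frac{u}{(1+u)(2+u)}\le f(u)-\frac m2,\label{E:long}\\
\E_{\mathrm{short}}f(u')&\le f(Bu)\le f(u)+(B-1)u\,f'(u)\le f(u)+Bm .\label{E:short}
\end{align}

\emph{Case 1: $u\le1$.} Here $q\le(Ax)_j=u^2\le4m$. By (\ref{E:long}) and (\ref{E:short}), the expected drop is at least
\[
(1-\eta)\frac m2-\eta Bm\ \ge\ \frac m4\ \ge\ \frac q{16}.
\]

\emph{Case 2: $u>1$.} Now $m$ may be tiny. We show that a short move lands on a link of bounded load with probability proportional to $q$.

Put $y=4\delta/\theta=B^2/2$ and $W=S_{s+1}\setminus Z_{s+1}(y)$. Let $p=(AW)_j/\varphi_{s+1}(j)$ be the probability that a short move lands in $W$. Let $x'$ be the restriction of $x$ to $R_j$, so that $q=(Ax')_j$.

On $\supp x'$ we have $Ax\le1$, and hence $AZ_{s+1}(y)\le\theta/2$ by (\ref{E:level}). On the same set $\varphi_{s+1}\ge\theta$, because the partition is blocking. Thus $AW\ge\theta/2$ on $\supp x'$. As $x'$ is admissible, (\ref{E:dom}) gives $Ax'\le(2\delta/\theta)AW$. Evaluating at $j$ and using (\ref{E:plateau}),
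\[
q\le\frac{2\delta}{\theta}\,p\,\varphi_{s+1}(j)\le\frac{2\delta H}{\theta}\,p=2^{11}\delta^4p .
\]

If the move lands in $W$, then $1+u'\le1+B/\sqrt2\le B$, and so $f(u')\le1-1/B$. Also, $1-f(u)=1/(1+u)\le2m$, since $u>1$. Hence
\[
\E_{\mathrm{short}}f(u')\le1-\frac pB\le f(u)+2m-\frac pB .
\]
Combining this with (\ref{E:long}), the expected drop is at least
\[
(1-\eta)\frac m2-2\eta m+\frac{\eta p}{B}\ \ge\ \frac{p}{8B^2}=\frac{p}{2^{11}\delta^3}\ \ge\ \frac{q}{2^{22}\delta^7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:certificate}]
Regard stopping as moving to index $0$. The slot index never increases, and every long move decreases it. So the expected number $N_j$ of visits to each link $j$ is finite. These numbers are found by solving the linear system of an absorbing Markov chain with $n$ transient states. Let $\tilde w=\sum_jN_ja^j$.

A step from $j\in S_t$ lowers the index by at most $t-s(j)$. By (\ref{E:plateau}), it collects total weight
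\[
a^j\cdot\one=\sum_{s(j)<v\le t}\varphi_v(j)\ge\theta\,(t-s(j)).
\]
The index falls from $k$ to $0$, so $\tilde w\cdot\one\ge\theta k$.

For an admissible $x$, the drops of $f$ along the walk add up to its initial value, which is below $1$. Taking expectations and using Lemma~\ref{L:drift}, we get $\tilde w\cdot x\le2^{22}\delta^7$. Thus $w=\tilde w/(2^{22}\delta^7)$ is as required, since $2^{22}\delta^7/\theta=C$.
\end{proof}

\subsection{The Approximation Algorithms}

\begin{proof}[Proof of Thm.~\ref{T:approx}(a)]
Apply Thm.~\ref{T:slot} repeatedly to the remaining links. This gives a blocking partition, and its $k$ slots are feasible. Take $w$ from Thm.~\ref{T:certificate}. Every feasible set $S$ has $w\cdot\one_S\le\rho$. Summing over an optimal fractional coloring, $k/C\le w\cdot\one\le\rho\chi_f(\cF)$.
\end{proof}

For the weighted problem, we use the scheduler as an approximate separation oracle, in the spirit of Carr and Vempala~\cite{CV}. A perceptron iteration takes the place of the ellipsoid method.

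\begin{proof}[Proof of Thm.~\ref{T:approx}(b)]
Assume $c\ne0$. Admissible vectors lie in $[0,1]^n$, and they form a finite union of polytopes. Let $x^*$ maximize $c\cdot x$ among them. No feasible set has weight above $\rho\,c\cdot x^*$. Unit vectors are admissible, so $c\cdot x^*$ lies between $\max_ic_i$ and $c\cdot\one$. By trying $O(\log n)$ values and keeping the best outcome, we may assume that we know a number $V$ with $V\le c\cdot x^*\le2V$.

We maintain a point $z$ in the convex set $\Omega=\{z\in[0,1]^n:c\cdot z\ge V\}$, which contains $x^*$. In each iteration we take $d_i=\lceil nz_i\rceil$ copies of each link $i$. The matrix on the copies is $\delta$-dominated, by Lemma~\ref{L:closure}. Compute a blocking partition of the copies, and let $k$ be its number of slots. Two copies of a link put load $1$ on each other, so each slot corresponds to a light subset of $L$.

If $k\le4Cn$, we stop. The slots have total weight $c\cdot d\ge nV$, so the heaviest one has weight at least $V/(4C)\ge c\cdot x^*/(8C)$, as required.

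Otherwise, apply Thm.~\ref{T:certificate} to the copies. Let $w_i$ be the largest value that it gives to a copy of $i$, or $0$ if $d_i=0$. Then $w\cdot d\ge k/C>4n$. An admissible vector on $L$, restricted to $\supp d$ and placed on these maximizing copies, stays admissible. Hence $w\cdot x^*\le1$, and $w_i\le1$ for all $i$. From $d\le nz+\one$ we get $w\cdot z\ge3$. Replace $z$ by the Euclidean projection $z'$ of $z-\frac2nw$ onto $\Omega$. Then
\[
\|z'-x^*\|^2\le\|z-x^*\|^2-\frac4n\,w\cdot(z-x^*)+\frac4{n^2}\|w\|^2\le\|z-x^*\|^2-\frac4n .
\]
Initially $\|z-x^*\|^2\le n$, so we stop within $n^2/4+1$ iterations. A trial value of $V$ that takes longer is abandoned.
\end{proof}

For Green matrices, the exact comparison gives much smaller constants.

\begin{corollary}\label{C:green}
If a $(1,\rho)$-sketch of $\cF$ is a Green matrix, then the algorithm of Thm.~\ref{T:approx}(a) uses at most $32\rho\chi_f(\cF)$ slots. A partition into nonempty slots, each of which puts load at least $1$ on all links of later slots, has at most $\rho\chi_f(\cF)$ slots.
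\end{corollary}
\begin{proof}
Let $\lambda=1/32$ in the first case and $\lambda=1$ in the second. Take $h=\lambda\one$ and $d=\one$. The phases $(\one_{S_t},1)$ form a greedy run. Running the sets of an optimal fractional coloring at rate $\lambda/\rho$ gives a schedule of length $\rho\chi_f(\cF)/\lambda$. Apply Lemma~\ref{L:compare}.
\end{proof}

\section{Feasibility in Physical Models}
\label{s:physical}

We now construct sketches in three settings. Thm.~\ref{T:approx} applies to each of them.

\subsection{Linear Transport in Arbitrary Networks}

Let $G$ be a Green matrix on the nodes of a network, where $G(a,b)$ is the effect at $a$ of a unit source at $b$. One example is the inverse of a grounded Laplacian, which gives voltage drops in a resistor network and steady temperatures in a thermal one. Another is the steady concentration of a pollutant that drifts, diffuses and decays. In that case $G$ need not be symmetric.

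User $i$ sits at node $v_i$, emits $p_i>0$, and has tolerance $h_i$. A set $S$ is feasible if $\sum_{j\in S}G(v_i,v_j)p_j<h_i$ for all $i\in S$.

\begin{proposition}\label{P:transport}
If $G(v_i,v_i)p_i\le h_i/2$ for every $i$, then this hypergraph has a $(1,2)$-sketch.
\end{proposition}
\begin{proof}
The matrix with entries $G(v_i,v_j)p_j/(h_i-G(v_i,v_i)p_i)$ is $1$-dominated, by Lemmas~\ref{L:closure} and~\ref{L:max}. Its diagonal entries are at most $1$. Raise them to $1$. The result is still $1$-dominated, and its light sets are exactly the feasible sets.
\end{proof}

Partial orders also fit here. Let $P_{ij}=1$ if $j\prec i$, and $P_{ij}=0$ otherwise. Then $(I-P)^{-1}$ is a Green matrix with unit diagonal, and its light sets are the antichains. For $h=d=\one$, the greedy schedule repeatedly removes the minimal elements, as in Mirsky's theorem.

\subsection{Radio Links in a Diffusive Environment}

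With strong scattering, radio power can be modeled as diffusing through a building~\cite{UB}. Suppose that the environment consists of cells, and that the gain from cell $b$ to cell $a$ is an entry $G(a,b)$ of a Green matrix. The layout, the walls and the absorption are arbitrary.

Link $i$ has a sender in cell $s_i$, a receiver in cell $r_i$, power $P_i>0$, threshold $\beta_i>0$ and noise $N_i\ge0$. It succeeds in a set $S$ if
\[
\sum_{j\in S\setminus\{i\}}P_jG(r_i,s_j)<b_i,\qquad\text{where } b_i=P_iG(r_i,s_i)/\beta_i-N_i .
\]

\begin{proposition}\label{P:radio}
Let $\beta,\kappa\ge1$. Suppose that every link $i$ satisfies $\beta_i\le\beta$, $P_iG(r_i,s_i)\ge2\beta_iN_i$, and
\[
G(r_i,r_i)\,G(s_i,s_i)\le\kappa\, G(r_i,s_i)\,G(s_i,r_i).
\]
Then the hypergraph has a $(4\beta^2\kappa^2,2)$-sketch.
\end{proposition}

The parameter $\kappa$ measures how weakly the two ends of a link may be coupled. We can take $\kappa=1$ when each link lies within a cell.

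\begin{proof}
Let $A$ have unit diagonal and $A_{ij}=P_jG(r_i,s_j)/b_i$ for $i\ne j$. Its light sets are the feasible sets.

Domination for $x=(G(b,c)/G(b,b))e_b$ and $y=e_c$ gives $G(a,b)G(b,c)\le G(a,c)G(b,b)$, for all cells $a,b,c$. Put $\gamma_j=G(r_j,s_j)/G(r_j,r_j)>0$. Using that inequality twice,
\[
\gamma_jG(r_i,r_j)\le G(r_i,s_j)\le G(r_i,r_j)\frac{G(s_j,s_j)}{G(s_j,r_j)}\le\kappa\gamma_jG(r_i,r_j).
\]
The matrix $K_{ij}=P_j\gamma_jG(r_i,r_j)/b_i$ is $1$-dominated, and $K_{ii}=P_iG(r_i,s_i)/b_i\le2\beta$. Raise its diagonal to $2\beta$, and call the result $K'$. Then $K'/(2\beta)\le A\le\kappa K'$, and Lemma~\ref{L:closure}(iv) completes the proof.
\end{proof}

\subsection{Uniform Power in General Metrics}

Now let the senders $s_i$ and receivers $r_i$ be points of a metric space, and let $l_i=\dist(s_i,r_i)>0$. Signals decay as $\dist^{-\alpha}$, for some $\alpha>0$. All links use the same power $P$. The thresholds $\beta_i\ge1$ and the noise levels $N_i$ are arbitrary, as long as each link succeeds alone. In particular, links may be weak in the sense of~\cite{HT}.

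Define $g_i\ge l_i$ by $g_i^{-\alpha}=1/(\beta_il_i^\alpha)-N_i/P$. The SINR condition for $i\in S$ then reads
\[
\sum_{j\in S\setminus\{i\}}\big(g_i/\dist(s_j,r_i)\big)^\alpha<1 .
\]

\begin{proposition}\label{P:uniform}
This hypergraph has a $(16^\alpha,1+4^\alpha)$-sketch. Hence, scheduling and maximum weight feasible set with uniform power have $2^{O(\alpha+1)}$-approximations in every metric space.
\end{proposition}

The proof uses the domination principle for quasi-metric kernels. This is known in potential theory (see~\cite{GV}), and we prove the version that we need.

\begin{lemma}\label{L:metric}
Let $D$ be a symmetric matrix with positive entries that satisfies the triangle inequality. Then $K_{ij}=D_{ij}^{-\alpha}$ is $4^\alpha$-dominated.
\end{lemma}
\begin{proof}
Any four indices satisfy the Ptolemy-type inequality
\[
D_{ab}D_{ce}\le4\max\{D_{ac}D_{be},\,D_{ae}D_{bc}\}.
\]
Indeed, by symmetry we may assume that $D_{ac}$ is the least of the four entries on the right. Then $D_{ab}\le2D_{bc}$ and $D_{ce}\le2D_{ae}$.

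Let $Kx\le Ky$ on $W=\supp x\ne\emptyset$, and fix an index $v$. By Lemma~\ref{L:equilibrium}, there is a vector $\sigma\ne0$, supported in $W$, with $K\sigma\ge Ke_v$ on $W$ and equality on $\supp\sigma$. We claim that $K\sigma\le4^\alpha Ke_v$ everywhere.

Given $z$, choose $i\in\supp\sigma$ to minimize $D_{zi}/D_{vi}$. Every $j\in\supp\sigma$ has $D_{zi}D_{vj}\le D_{zj}D_{vi}$, so the four-point inequality gives $D_{ij}D_{zv}\le4D_{zj}D_{vi}$. That is, $K_{zj}\le4^\alpha K_{ij}K_{zv}/K_{iv}$. Multiply by $\sigma_j$ and sum over $j$. Since $(K\sigma)_i=K_{iv}$, the claim follows. Finally, by the symmetry of $K$,
\[
(Kx)_v=x\cdot Ke_v\le x\cdot K\sigma=\sigma\cdot Kx\le\sigma\cdot Ky=y\cdot K\sigma\le4^\alpha(Ky)_v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{P:uniform}]
Let $D_{ij}=g_i+g_j+\dist(r_i,r_j)$. By Lemmas~\ref{L:closure} and~\ref{L:metric}, the matrix with entries $(4g_i/D_{ij})^\alpha$ is $4^\alpha$-dominated. Its diagonal entries are $2^\alpha$. Replace them by $1$, and call the result $A$. By Lemma~\ref{L:closure}(iv), $A$ is $16^\alpha$-dominated.

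Let $i\ne j$ belong to a light set. Then $A_{ij},A_{ji}<1$, so $D_{ij}>4\max\{g_i,g_j\}$. It follows that $\dist(s_j,r_i)\ge D_{ij}-g_i-2g_j>D_{ij}/4$. Each term of the SINR condition is thus below $A_{ij}$, and the set is feasible.

Conversely, we always have $D_{ij}\ge\dist(s_j,r_i)$. Hence a feasible set $S$ has $AS\le1+4^\alpha$ on $S$.
\end{proof}

\section{Limitations}
\label{s:limits}

\subsection{Conflict Graphs Do Not Suffice}

Our sketches cannot be replaced by graphs of constant tightness. This holds even for Green matrices, and even if the graph may depend on the whole instance.

\begin{proposition}
For every integer $q\ge2$, there is a Green matrix with unit diagonal on $n=4^q$ links with the following property. If all independent sets of a graph on these links are light, then some light set needs $q$ colors in that graph.
\end{proposition}
\begin{proof}
Let $A=(1-1/q)I+J/q$, where $J$ is the all-ones matrix. Its inverse has the form $aI-bJ$ with $a,b>0$. The light sets are the sets of size at most $q$. So the graph has no independent set of size $q+1$. The Ramsey number $R(q,q+1)$ is at most $4^q$, so the graph has a clique of size $q$. This clique is a light set.
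\end{proof}

\subsection{Dependence on the Domination Constant}

\begin{proposition}
Let $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, neither problem of Thm.~\ref{T:approx} has a polynomial-time $O(\delta^{1/2-\varepsilon})$-approximation on hypergraphs given with a rational $(\delta,2)$-sketch, where $\delta$ is part of the input.
\end{proposition}
\begin{proof}
Given a graph on $n$ vertices, let $A_{ij}=1$ if $i$ and $j$ are equal or adjacent, and $A_{ij}=1/n$ otherwise. The light sets are the independent sets of the graph. We have $J/n\le A\le J$, and $J$ is $1$-dominated. So $A$ is $n^2$-dominated, by Lemma~\ref{L:closure}(iv). Both the chromatic number and the independence number are NP-hard to approximate within $n^{1-\varepsilon}$~\cite{Zuckerman}.
\end{proof}

\section{Context}
\label{s:context}

\subsection{Related Work}

The idea of sandwiching an interference hypergraph is due to Halld\'orsson and Tonoyan~\cite{HT}. The best studied parameter of interference matrices is weighted inductive independence~\cite{HKV,HHMW}. The bounds that it has given for the two problems of Thm.~\ref{T:approx} carry logarithmic factors. Bodlaender and Halld\'orsson~\cite{BH} measure how far a gain matrix is from polynomial decay in a metric, which transfers metric results to measured gains.

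For scheduling with uniform power, the best ratios that we know of in the literature are $O(\log n)$~\cite{GHW,HM} and $O(\log\Delta)$. A constant ratio was announced in~\cite{HW}, but the proof was faulty, as noted in~\cite{HM}. The lack of a sublogarithmic ratio is pointed out in~\cite{HT}, where the problem is reduced to scheduling weak links. A constant ratio is known for linear power in fading metrics~\cite{Tonoyan}.

Angelakis et al.~\cite{AEHY} give conditions under which serving links one at a time, or all at once, yields a shortest schedule. Ganesan~\cite{Ganesan} shows that schedules made of \emph{maximal} feasible sets can be a factor $\Omega(n)$ too long, even for equal-power stations on a line. A maximal set may turn a link away to protect another one. In a greedy schedule or a blocking partition, a waiting link must itself be heavily loaded.

On a single node, the model of Prop.~\ref{P:transport} is bin packing with fragile objects. Bansal, Liu and Sankar~\cite{BLS} gave a $2$-approximation for it, using the optimality of a greedy fractional packing. Thm.~\ref{T:exact}(a) can be viewed as a network version of that fact. Khonji, Chau and Elbassioni~\cite{KCE} approximate the selection of indivisible loads under voltage limits in tree networks, with a ratio that depends on the depth and the impedances. Their model has complex-valued demands, and its limits also apply at idle nodes.

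The domination principle and its link to $M$-matrices are classical~\cite{CD,DMS}. Its weak form appears in the work of Grigor'yan and Verbitsky~\cite{GV} on nonlinear integral equations, which also uses level set estimates similar to (\ref{E:level}). Lemma~\ref{L:compare} follows the pattern of comparison proofs for parabolic equations, and obstacle problems have served in a related way for the divisible sandpile~\cite{LP}. In wireless networks, assumptions of inverse $M$-matrix type have been used to make power control problems convex~\cite{TFL}. We are not aware of an earlier use of the domination principle in scheduling.

\subsection{Modeling Issues}

The domination constant does not change when links are rescaled, and it does not grow when they are deleted or duplicated. In Prop.~\ref{P:transport}, it is therefore a property of the medium and not of the traffic.

The unit diagonal is where each application pays. It makes a link's effect on itself comparable to what the link tolerates from others. This is the source of the margin in Prop.~\ref{P:transport}, and of the parameters $\beta$ and $\kappa$ in Prop.~\ref{P:radio}. For a radio link that crosses many absorbing walls, $\kappa$ is large and our bound is weak. Whether measured gain matrices have small $\delta$ is an empirical question that we have not studied.

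\section{Conclusions}

The domination principle makes cumulative interference tractable without any reference to distances. In its exact form, it characterizes the nondegenerate matrices for which greedy divisible scheduling is optimal. In its weak form, it gives approximation ratios that do not depend on the size of the system.

Unless $\mathrm{P}=\mathrm{NP}$, the best exponent of $\delta$ lies between $1/2$ and $9$, and we leave its value open. We also do not know whether $\delta$ can be estimated efficiently from the matrix, or whether Thm.~\ref{T:approx} extends to power control.

\end{document}
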